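# A Short Proof of Edge Recovery under Attractive Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study edge recovery by the ℓ₁-regularized maximum likelihood estimator in Gaussian Markov random fields with nonnegative partial correlations. A theorem of Ying, Cardoso, and Palomar states that this estimator finds the true graph under an irrepresentability condition, a lower bound on the nonzero entries of the precision matrix, an entrywise bound on the sampling error, and a lower bound on the sample size. The standard route to such results uses a restricted optimization problem, a series expansion of the matrix inverse, and Brouwer's fixed point theorem. We give a self-contained proof that needs none of the three. It consists of one exact matrix identity, one orthogonal projection, and two linear estimates. It yields the full theorem with a smaller constant in the sample size bound.**

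## I. Introduction

We study the recovery of the graph of an attractive Gaussian Markov random field, that is, a Gaussian distribution whose precision matrix has no positive off-diagonal entry. These are the Gaussian distributions that are multivariate totally positive of order two (MTP₂), and their estimation is treated in [1], [2], [3]. Ying, Cardoso, and Palomar [1, Theorem 1] give sufficient conditions, chief among them irrepresentability, for the sign-constrained ℓ₁-regularized maximum likelihood estimator to have the correct support.

No proof is printed in [1]. The hypotheses and constants match the primal-dual witness analysis of the graphical lasso by Ravikumar *et al.* [4], whose main difficulty is the nonlinearity of the matrix inverse. The estimation error is bounded in terms of a Taylor remainder, which is in turn bounded by the square of the estimation error. A fixed point theorem is used to break this circle.

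The circle can be avoided. The optimality conditions of the graphical lasso already place the *inverse* of the estimator entrywise close to the true covariance matrix. With that inverse held fixed, the estimation error solves an exact linear equation. This observation leads to two contributions:

- We prove [1, Theorem 1] by linear algebra applied to the graphical lasso minimizer itself. No witness is constructed, and no fixed point or continuation argument is used.
- With the other hypotheses unchanged, the same proof lowers the sufficient sample size by a factor of at least $\frac94K_H^2K_\Sigma^4\ge\frac94$, where $K_H$ and $K_\Sigma$ are the model constants of [1], recalled in (6).

Section II gives the background and earlier work. Section III contains the theorem and its proof, Section IV compares the proof with the standard one, and Section V concludes.

*Notations:* For a matrix $A$, we write $\mathrm{supp}(A)=\{(i,j)\mid A_{ij}\ne0\}$, $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, and $|||A|||_\infty=\max_i\sum_j|A_{ij}|$. Thus $\|AB\|_{\max}\le|||A|||_\infty\|B\|_{\max}$. For a set $\mathcal I$ of ordered pairs, $[A]_{\mathcal I}$ is the vector of entries indexed by $\mathcal I$. A maximum over an empty index set is zero. The cone of symmetric positive definite $p\times p$ matrices is $\mathbb S^p_{++}$, and $p\ge2$ throughout.

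## II. Preliminaries and Related Work

We recall the estimator and two standard facts, and then review earlier proofs.

### A. Attractive Gaussian Markov Random Fields

Let $\Sigma\in\mathbb S^p_{++}$ and $\Theta=\Sigma^{-1}$. The graph of $\mathcal N(0,\Sigma)$ joins two vertices $i\neq j$ when $\Theta_{ij}\ne0$. The model is *attractive* if $\Theta$ belongs to

$$\mathcal M^p:=\{X\in\mathbb S^p_{++}\mid X_{ij}\le0\text{ for all }i\ne j\}.$$

In that case $\Sigma$ has nonnegative entries. Indeed, if $x$ is its $j$-th column and $v=\min(x,0)$ entrywise, the sign pattern of $\Theta$ gives $v^\top\Theta v\le v^\top\Theta x=v_j\le0$, so $v=0$.

Let $S=\frac1n\sum_{k=1}^ny^{(k)}(y^{(k)})^\top$ be the sample covariance matrix of $n$ observations, and let $\lambda>0$. The estimator of [1] is

$$X^\star=\arg\min_{X\in\mathcal M^p}f(X),\qquad f(X):=-\log\det X+\mathrm{tr}(XS)+\lambda\sum_{i\ne j}|X_{ij}|.\tag{1}$$

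Minimizing $f$ over all of $\mathbb S^p_{++}$ gives the graphical lasso. Its existence and optimality conditions are well known [4], [5], and we include the argument for completeness.

**Lemma 1.** *If $S$ has a positive diagonal, then $f$ has a unique minimizer $\hat X$ over $\mathbb S^p_{++}$, and*

$$\hat X^{-1}=S+\lambda G,\qquad \|G\|_{\max}\le1,\qquad G_{ij}\hat X_{ij}=|\hat X_{ij}|\quad(i\ne j).\tag{2}$$

*Proof.* Choose $t\in(0,1]$ with $t\|S\|_{\max}\le\lambda$. The matrix $T=(1-t)S+t\,\mathrm{diag}(S_{11},\dots,S_{pp})$ has least eigenvalue $\tau>0$. If $X$ has eigenvalues $\mu_k$, then

$$f(X)\ge\mathrm{tr}(XT)-\log\det X\ge\sum_k(\tau\mu_k-\log\mu_k).$$

Hence the strictly convex function $f$ has compact sublevel sets and a unique minimizer. Equation (2) is the condition $0\in\partial f(\hat X)$. ∎

### B. Related Work

Support recovery under irrepresentability was developed for the linear lasso [6], [7], and the primal-dual witness method of [7] was carried over to the graphical lasso in [4]. Graczyk *et al.* [8] extend it to polyhedral penalties. For the ℓ₁ penalty they weaken both the irrepresentability and the deviation requirements of [4]. Their proof also uses a restricted problem, remainder bounds, and Brouwer's theorem. General frameworks for regularized M-estimators [9], [10] cover the log-determinant loss, but their conditions involve the total number of nonzero entries, whereas [1] involves only the maximum degree.

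Each ingredient of our proof has a precedent. The entrywise bound on $\hat X^{-1}-S$ is the constraint of the dual problem of Banerjee *et al.* [5]. The identity for a difference of inverses serves as an estimating equation for differential networks in [11], [12], and [12] combines it with an irrepresentability condition on a Kronecker product of two covariance matrices. Our way of excluding false edges adapts a direct argument for the linear lasso; see Bühlmann and van de Geer [13, Ch. 7]. What we add, and have not found in earlier work, is to run that argument with the Kronecker product of $\Sigma$ and $\hat X^{-1}$ as the Gram matrix.

## III. Proposed Approach and Theoretical Results

We first derive an exact linear equation for the error of the graphical lasso, and then deduce edge recovery from it.

### A. Exact Linearization

Let $\mathcal S:=\mathrm{supp}(\Theta)$, which contains the diagonal. With $\hat X$ as in Lemma 1, put $W:=\hat X^{-1}$ and $U:=\Sigma-W$. Then

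$$\Sigma(\hat X-\Theta)W=U.\tag{3}$$

Equip the space of all real $p\times p$ matrices with

$$\langle A,B\rangle:=\sum_{i,j}A_{ij}[\Sigma BW]_{ij}.$$

This is an inner product, because it equals the Frobenius inner product of $\Sigma^{1/2}AW^{1/2}$ and $\Sigma^{1/2}BW^{1/2}$. Let $D$ be the orthogonal projection of $\hat X-\Theta$ onto the subspace of matrices supported in $\mathcal S$, and let $Z$ be the residual. Thus

$$\hat X-\Theta=D+Z,\qquad[D]_{\mathcal S^c}=0,\qquad[\Sigma ZW]_{\mathcal S}=0.\tag{4}$$

We do not need $D$ or $Z$ to be symmetric. Substituting (4) into (3) and using $\Sigma DW=\Sigma D\Sigma-\Sigma DU$ gives

$$\Sigma D\Sigma+\Sigma ZW=U+\Sigma DU.\tag{5}$$

Read on $\mathcal S$, this equation will show that $D$ is small. Read on $\mathcal S^c$, it will show that $Z=0$.

### B. Theoretical Results

Let $d$ be the largest number of nonzero entries in a row of $\Theta$. Let $H:=\Sigma\otimes\Sigma$ be the Hessian of $-\log\det$ at $\Theta$. It is indexed by ordered pairs and represents the map $A\mapsto\Sigma A\Sigma$. As in [1], set

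$$K_\Sigma:=\max_i\sum_j\Sigma_{ij},\qquad K_H:=|||(H_{\mathcal{SS}})^{-1}|||_\infty.\tag{6}$$

For $\Theta\in\mathcal M^p$ we have $K_\Sigma=|||\Sigma|||_\infty$, since $\Sigma$ has nonnegative entries. The two assumptions are those of [1].

**Assumption 1.** For some $\alpha\in(0,1]$, we have $|||H_{\mathcal S^c\mathcal S}(H_{\mathcal{SS}})^{-1}|||_\infty\le1-\alpha$.

**Assumption 2.** Every $(i,j)\in\mathcal S$ satisfies $|\Theta_{ij}|\ge(1+\frac\alpha2)K_H\lambda$.

**Theorem 1.** *Let $\Theta\in\mathcal M^p$ and $\lambda=c_\lambda\sqrt{(\log p)/n}$ with $c_\lambda>0$. Suppose that Assumptions 1 and 2 hold, that $\|S-\Sigma\|_{\max}\le\frac\alpha4\lambda$, and that*

$$n\ge c_0d^2\log p,\qquad c_0:=\Big(\frac{(2+\alpha)^2}{\alpha}\,c_\lambda K_HK_\Sigma\Big)^2.\tag{7}$$

*Then Problem (1) has a unique minimizer $X^\star$, and*

$$\mathrm{supp}(X^\star)=\mathrm{supp}(\Theta),\qquad\|X^\star-\Theta\|_{\max}<\Big(1+\frac\alpha2\Big)K_H\lambda.$$

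*Condition (7) holds in particular under the sample size condition of [1, Theorem 1], namely $n\ge cd^2\log p$ with*

$$c=\Big(3\big(1+\tfrac\alpha2\big)c_\lambda K_HK_\Sigma\max\big\{\big(1+\tfrac2\alpha\big)K_HK_\Sigma^2,\,1\big\}\Big)^2.$$

*Proof.* Put $\eta:=\alpha\lambda/4$ and $r:=\lambda+2\eta=(1+\frac\alpha2)\lambda$. Condition (7) is equivalent to

$$dK_HK_\Sigma\,r^2\le\eta.\tag{8}$$

By Cauchy–Schwarz, every positive definite matrix $M$ satisfies $M_{aa}[M^{-1}]_{aa}\ge1$. Taking $M=H_{\mathcal{SS}}$ and $a=(i,i)$ gives

$$1\le K_H\Sigma_{ii}^2\le K_HK_\Sigma\Sigma_{ii}\le K_HK_\Sigma^2.$$

Hence $c\ge(\frac32K_HK_\Sigma^2)^2c_0\ge c_0$, which proves the last assertion. By (8), we also have $\Sigma_{ii}\ge1/(K_HK_\Sigma)\ge r^2/\eta>\eta$. So $S_{ii}>0$, and Lemma 1 and Section III-A apply. Since $U=(\Sigma-S)-\lambda G$, the conditions (2) give

$$\|U\|_{\max}\le\lambda+\eta=r-\eta,\qquad\hat X_{ij}U_{ij}\le(\eta-\lambda)|\hat X_{ij}|\quad(i\ne j).\tag{9}$$

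*Step 1: $D$ is small.* Let $m:=\|[\Sigma D\Sigma]_{\mathcal S}\|_{\max}$. As $D$ is supported in $\mathcal S$, we have $[\Sigma D\Sigma]_{\mathcal S}=H_{\mathcal{SS}}[D]_{\mathcal S}$ and $[\Sigma D\Sigma]_{\mathcal S^c}=H_{\mathcal S^c\mathcal S}[D]_{\mathcal S}$. The definition of $K_H$ and Assumption 1 therefore give

$$\|D\|_{\max}\le K_Hm,\qquad\|[\Sigma D\Sigma]_{\mathcal S^c}\|_{\max}\le(1-\alpha)m.\tag{10}$$

Each row of $D$ has at most $d$ nonzero entries, so

$$\|\Sigma DU\|_{\max}\le K_\Sigma\cdot d\|D\|_{\max}\cdot\|U\|_{\max}\le qm,\qquad q:=dK_HK_\Sigma(r-\eta).$$

By (8), $q<\eta/r<1$. The term $\Sigma ZW$ in (5) vanishes on $\mathcal S$, so $m\le r-\eta+qm$. It follows that

$$m\le\frac{r-\eta}{1-q}<r,\qquad\|\Sigma DU\|_{\max}\le qm<\eta.\tag{11}$$

*Step 2: $Z=0$.* On $\mathcal S^c$, both $\Theta$ and $D$ vanish, so $Z$ agrees with $\hat X$ there. Using (4) and (5), and then (9)–(11), we obtain

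$$\begin{aligned}\langle Z,Z\rangle&=\sum_{(i,j)\in\mathcal S^c}\hat X_{ij}\,[U+\Sigma DU-\Sigma D\Sigma]_{ij}\\&\le\big((\eta-\lambda)+\eta+(1-\alpha)r\big)\sum_{(i,j)\in\mathcal S^c}|\hat X_{ij}|.\end{aligned}$$

The factor in parentheses equals $4\eta-\alpha r=\alpha(\lambda-r)<0$. Hence $\langle Z,Z\rangle\le0$, and $Z=0$.

*Step 3: the sign constraints hold.* Now $\hat X=\Theta+D$, where $D$ is supported in $\mathcal S$. By (10), (11), and Assumption 2,

$$\|D\|_{\max}<K_Hr\le\min_{(i,j)\in\mathcal S}|\Theta_{ij}|.$$

Thus $\hat X$ has the same support and the same signs as $\Theta$, and in particular $\hat X\in\mathcal M^p$. Being the unique minimizer of $f$ over $\mathbb S^p_{++}$, it is also the unique minimizer over $\mathcal M^p$. So $X^\star=\hat X$. ∎

As in [1], the theorem is deterministic once the bound on $\|S-\Sigma\|_{\max}$ is given. Attractiveness was used only to identify $K_\Sigma$ with $|||\Sigma|||_\infty$ and to conclude that $\hat X\in\mathcal M^p$. If $K_\Sigma$ is defined as $|||\Sigma|||_\infty$ and the other hypotheses are kept, the same proof shows that the graphical lasso recovers the signed support of any $\Theta\in\mathbb S^p_{++}$.

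## IV. Comparison with the Witness Proof

The argument of [4] first solves the problem restricted to $\mathcal S$, with solution $\Theta+\Delta$. It expands $(\Theta+\Delta)^{-1}=\Sigma-\Sigma\Delta\Sigma+R(\Delta)$ and sums a matrix series to obtain

$$\|R(\Delta)\|_{\max}\le\tfrac32dK_\Sigma^3\|\Delta\|_{\max}^2\qquad\text{provided that}\qquad3dK_\Sigma\|\Delta\|_{\max}\le1.\tag{12}$$

This bound helps only when $\Delta$ is known to be small. That is established by building a nonlinear self-map of a small ball, applying Brouwer's theorem, and identifying the fixed point with the restricted solution. Finally, strict dual feasibility is checked to pass from the restricted problem to the original one.

In Section III, the role of $R(\Delta)$ is played by $\Sigma DU$. This term is linear in $D$, and its factor $U$ is bounded in advance by (9). The series estimate and the fixed point argument are therefore both replaced by the scalar inequality $m\le r-\eta+qm$. The restricted problem is unnecessary, because Step 2 applies to the minimizer itself.

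This also explains the constants. At radius $\|\Delta\|_{\max}=K_Hr$, the two terms of the maximum in $c$ express the requirement that the bound in (12) be at most $\eta$, and the proviso in (12). Our proof needs only (8), so the factor $K_H^4K_\Sigma^6$ in $c$ becomes $K_H^2K_\Sigma^2$ in $c_0$. This comparison is with [1]. We do not claim to improve the bounds of [8], which are obtained under a different irrepresentability condition.

## V. Conclusions

We have proved the edge recovery theorem of [1] under its original hypotheses, and shown that a smaller sample size constant suffices. The optimality conditions control the inverse of the estimator, and in the inner product defined by that inverse and the true covariance matrix, the analysis becomes that of a linear lasso.
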